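\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{tikz}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\tikzset{box/.style={rectangle,draw,minimum width=2cm,minimum height=.7cm},arr/.style={thick,->,>=stealth}}

\title{Second Order Approximations to Stochastic Gradient Descent, Uniformly in the Momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous models of Stochastic Gradient Descent (SGD) with momentum are usually tied to one scaling of the momentum parameter with the time step $h$. We show that a single Langevin equation approximates the method with weak error $\mathcal O(h^2)$, with a constant that is uniform over all momentum values in $[0,1]$. For the corresponding ordinary differential equation we find the leading error term, with a remainder that is uniform in the same sense. The results allow matrix learning rates, a separate momentum schedule in each coordinate, schedules with jumps, Nesterov's look-ahead, and gradient noise of any size up to $h^{-1/2}$. The order $h^2$ is optimal for every value of the momentum.
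\end{abstract}

\section{Introduction}
This paper studies the error made when momentum-based SGD is replaced by a differential equation, and how that error depends on the momentum. Given an objective $f=\E f_\gamma$ on $\R^d$ and independent copies $\gamma(n)$ of $\gamma$, the stochastic Heavy Ball Method is
$$
\chi_{n+1}=\chi_n-\eta_n\nabla f_{\gamma(n)}(\chi_n)+\zeta_n(\chi_n-\chi_{n-1}),
$$
with \textit{learning rates} $\eta_n$ and \textit{momentum parameters} $\zeta_n$. If one step takes time $h$, the weak error of a continuous model $X$ is $\E g(\chi_{T/h})-\E g(X_T)$.

Without momentum, models of order one and two are due to Li, Tai and E \cite{LTE}, and the leading error terms were computed by Ankirchner and Perko \cite{AP,Perko}. With momentum, the literature is divided by the size of $1-\zeta$. For $1-\zeta=\mu h$ with $\mu$ fixed and $\eta=h^2$, a Stochastic Differential Equation (SDE) of order two is given in \cite{LTE}, with a constant that may depend on $\mu$. For $1-\zeta\asymp h^\alpha$ with $\alpha<1$, Wang, Malladi, Wang, Lyu and Li \cite{Wang} compare the method with plain SGD. They allow rough schedules and noise of size up to $h^{-1/2}$, and obtain the rate $h^{(1-\alpha)/2}$. For fixed $\zeta$, Ghosh et al.\ \cite{Ghosh} and Cattaneo and Shigida \cite{CS} construct piecewise Ordinary Differential Equations (ODEs) of order two and of arbitrary order, respectively, whose coefficients depend on the realized mini-batches. Our starting point is the main theorem of Lu \cite{Lu}, which states expansions $h\int_0^T\phi\,dt+\mathcal O(h^2)$ of the weak error of an ODE and an SDE, for smooth diagonal schedules with momentum that does not scale with $h$.

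We prove one second order estimate across these scalings. In the simplest case, let $\zeta\in[0,1]$ be constant, let $\eta=h\max(1-\zeta,h)$, and let $SS^T$ be the covariance of the stochastic gradient. Then the solution of
\begin{equation}\label{intro}
\tfrac{1+\zeta}{2}h^2\ddot X+(1-\zeta)h\dot X=\eta\bigl(-\nabla f(X)+\sqrt h\,S(X)\dot W\bigr),
\end{equation}
started half way between the first two iterates, satisfies
$$
\sup_{\zeta\in[0,1]}\bigl|\E g(\chi_{T/h})-\E g(X_T)\bigr|\le Ch^2 .
$$
In particular, no Hessian correction to the drift is needed to reach order two.

The form of (\ref{intro}) is known. Its central difference discretization is the integrator of \cite{BBK}. Kovachki and Stuart \cite{KS} study its noiseless version for fixed $\zeta$. They prove an $\mathcal O(h)$ bound and observe that this does not improve on gradient flow. We show that, with the right initial data, the loss of order is confined to an initial layer. Error bounds uniform in the mass were proved for other discretizations of the Langevin equation by Br\'ehier \cite{Brehier}. Our treatment of the noise uses three existing ideas: Lindeberg's replacement method, Gaussian integration by parts in the linearized error equation \cite{CKL}, and the control of weak errors of Volterra equations by $L^1$ distances of kernels, which appears for rough volatility models in \cite{BB,BMM}.

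Section \ref{secprelim} fixes notation and assumptions, and Section \ref{secmain} states the main result. Section \ref{secode} proves it without noise, and Section \ref{secsde} adds the noise. Section \ref{secfirst} returns to the setting of \cite{Lu} and computes the error terms of the first order models.

\section{Preliminaries}\label{secprelim}
\subsection{Spaces}
We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_p$ for the norm of $L_p(\Omega)$. A function is in $G^\ell$ if it is $C^\ell$ and its derivatives of orders $0,\dots,\ell$ grow at most polynomially. Fix $T>0$ and let $h=T/N\le1$ for an integer $N\ge2$. Step $n$ is assigned the \textit{cell} $I_n$ with midpoint $nh$:
$$
s_n=(n+\tfrac12)h,\qquad I_n=[s_{n-1},s_n),\quad 1\le n\le N .
$$

\subsection{Standard Tools}
Besides It\^o's formula and Gronwall's inequality, we use two standard facts. For $p\ge2$, martingale differences $d_k$ and a progressively measurable integrand $A$, the Burkholder--Davis--Gundy and Minkowski inequalities give
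\begin{equation}\label{bdg}
\Bigl\|\sum_k d_k\Bigr\|_p^2\le C_p\sum_k\|d_k\|_p^2,\qquad
\Bigl\|\int A_s\,dW_s\Bigr\|_p^2\le C_p\int\|A_s\|_p^2\,ds .
\end{equation}
For $\Delta\sim\mathcal N(0,\varepsilon)$ and $F\in G^1$, integration by parts gives
\begin{equation}\label{ibp}
\E[F(\Delta)\Delta]=\varepsilon\,\E F'(\Delta).
\end{equation}

\subsection{Assumptions}
Let $\theta\in[0,1]$ and $0\le\sigma\le h^{-1/2}$, and write the stochastic update direction as $H_\gamma=\bar H+\sigma\xi_\gamma$. It need not be a gradient. Starting from deterministic $\chi_0=x_0$ and $\chi_1=x_1$, we consider
\begin{equation}\label{sgd}
\begin{aligned}
\chi_{n+1}&=\chi_n+\eta_nH_{\gamma(n)}(\chi_n^+)+\zeta_n(\chi_n-\chi_{n-1}),\\
\chi_n^+&=\chi_n+\theta\zeta_n(\chi_n-\chi_{n-1}).
\end{aligned}
\end{equation}
Here $\eta_n$ is a deterministic $d\times d$ matrix, and $\zeta_n$ is deterministic and diagonal with entries in $[0,1]$. The Heavy Ball Method is $\theta=0$, Nesterov's method is $\theta=1$, and the usual noise level is $\sigma=1$. Put $w_n=(\chi_{n+1}-\chi_n)/h$ and
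$$
D_n=I-\zeta_n+\tfrac h2(I+\zeta_n),\qquad
m_n=\tfrac h2D_n^{-1}(I+\zeta_n),\qquad
u_n=h^{-1}D_n^{-1}\eta_n .
$$
We call $m_n$ the \textit{mass} and $u_n$ the \textit{normalized learning rate}. Then (\ref{sgd}) reads $w_n-\zeta_nw_{n-1}=D_nu_nH_{\gamma(n)}(\chi_n^+)$, or after multiplication by $hD_n^{-1}$,
\begin{equation}\label{central}
m_n(w_n-w_{n-1})+(I-m_n)\tfrac h2(w_n+w_{n-1})=hu_nH_{\gamma(n)}(\chi_n^+).
\end{equation}
We assume the following, with constants $L\ge1$ and $L_p$.
\begin{enumerate}
\item[(A1)] We have $|x_0|+|w_0|\le L$ and
$$
|u_1|+\sum_{k=1}^{N-1}\bigl(|u_{k+1}-u_k|+|m_{k+1}-m_k|\bigr)\le L .
$$
For $1\le k\le n\le N$, the diagonal entries of the mass satisfy
$$
L^{-1}\le m_n^i/m_k^i\le L\exp(\tau^i_{k,n}/3),\qquad\text{where }\ \tau^i_{k,n}:=\sum_{j=k+1}^n h/m_j^i .
$$
\item[(A2)] For all $x$ and $p\ge2$, $\E\xi_\gamma(x)=0$ and $\|\xi_\gamma(x)\|_p\le L_p(1+|x|)$.
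\item[(A3)] The covariance $\Sigma=\E\xi_\gamma\xi_\gamma^T$ equals $SS^T$ for some $S:\R^d\to\R^{d\times d'}$. The functions $\bar H$ and $S$ are Lipschitz and belong to $G^5$.
\end{enumerate}
We fix a test function $g\in G^5$. Constants $C$ may depend on $d,d',T,L$, $(L_p)$, $\bar H,S,g$ and the order of the moment being estimated. They do not otherwise depend on the schedules, and they never depend on $h,n,\sigma$ or $\theta$.

\section{Main Theorem}\label{secmain}
For a continuous time $t\in I_n$, set $(m_t,u_t,\zeta_t)=(m_n,u_n,\zeta_n)$. Our model is
\begin{equation}\label{sde}
\begin{aligned}
dX_t&=V_t\,dt,\qquad X_t^+=X_t+h\theta\zeta_tV_t,\\
m_t\,dV_t&=-(I-m_t)V_t\,dt+u_t\bigl[\bar H(X_t^+)\,dt+\sigma\sqrt h\,S(X_t^+)\,dW_t\bigr],
\end{aligned}
\end{equation}
with $X_{s_0}=(x_0+x_1)/2$ and $V_{s_0}=w_0$. Its coefficients are Lipschitz in the state, so it has a unique strong solution. Let $(\bar X,\bar V)$ solve the ODE obtained by taking $\sigma=0$.

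The error depends on the skewness of the noise,
$$
\kappa=\sup_{x,i,j,k}\bigl|\E[\xi^i_\gamma\xi^j_\gamma\xi^k_\gamma](x)\bigr|\big/(1+|x|)^3\le L_3^3,
$$
and on how abruptly the schedules change. For $1\le k<N$ let
\begin{align*}
\mu_0&=h+|(I-m_1)w_0-u_1\bar H(x_1)|,\\
\mu_k&=h+|u_{k+1}-u_k|+|m_{k+1}-m_k|,\\
\nu_k&=\max\bigl(|m_k^{-1}m_{k+1}-I|-Lh,\,0\bigr),
\end{align*}
and define
$$
M_n=\max_{0\le k<n}\frac{\mu_k+\dots+\mu_{n-1}}{(n-k)h},\qquad
R_n=M_n+\sum_{k=1}^{n-1}\nu_kM_k,\qquad
\Lambda_n=1+\sum_{k=1}^{n-1}\nu_k .
$$
Note that $M_n\ge1$ and $1\le\Lambda_n\le R_n$. Corollary \ref{corsched} shows that $R_N$ is bounded for piecewise Lipschitz schedules.

\begin{theorem}\label{main}
Assume (A1), (A2) and (A3), and let $1\le n\le N$. Then the SDE satisfies
\begin{equation}\label{mainsde}
\bigl|\E g(\chi_n)-\E g(X_{nh})\bigr|\le Ch^2\bigl(R_n+\sigma^2\Lambda_n+\kappa\sigma^3\bigr).
\end{equation}
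Let $y_t(x,v)$ be the value of $g(\bar X_{nh})$ when the ODE is started from $(x,v)$ at time $t$, and put
$$
\Phi_t=\tfrac12\tr\bigl[\nabla_v^2y_t(\bar X_t,\bar V_t)\,m_t^{-1}u_t\Sigma(\bar X_t^+)u_t^Tm_t^{-1}\bigr].
$$
Then $|\int_{s_0}^{nh}\Phi_t\,dt|\le C$, and the ODE satisfies
\begin{equation}\label{mainode}
\Bigl|\E g(\chi_n)-g(\bar X_{nh})-h\sigma^2\int_{s_0}^{nh}\Phi_t\,dt\Bigr|\le Ch^2\bigl(R_n+\sigma^2\Lambda_n+\sigma^4\bigr).
\end{equation}
\end{theorem}

\begin{cor}\label{corsched}
Assume (A2), (A3) and $|x_0|+|w_0|\le L$.
\begin{enumerate}
\item Let $\omega_*>0$. Let $U:[0,T]\to\R^{d\times d}$ and $\omega^1,\dots,\omega^d:[0,T]\to[\omega_*,1]$ be right-continuous and piecewise Lipschitz, with finitely many jumps, all in $(0,T)$. For any $\epsilon_1,\dots,\epsilon_d\in[0,1]$, which may depend on $h$, take
$$
\zeta_n^i=1-\epsilon_i\,\omega^i_{nh},\qquad \eta_n=h\operatorname{diag}\bigl(\max(\epsilon_i,h)\bigr)U_{nh}.
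$$
Then $R_N\le C$ and
\begin{align*}
\bigl|\E g(\chi_N)-\E g(X_T)\bigr|&\le Ch^2(1+\sigma^2+\kappa\sigma^3),\\
\max_{1\le n\le N}\bigl|\E g(\chi_n)-\E g(X_{nh})\bigr|&\le C(h+\kappa\sigma^3h^2),
\end{align*}
where $C$ depends on $U$ and $\omega$ but not on the $\epsilon_i$.
\item For Nesterov's schedule $\zeta_n=\frac{n-1}{n+2}I$, $\eta_n=h^2I$, with $x_1=x_0$ and $\sigma=1$,
$$
\bigl|\E g(\chi_n)-\E g(X_{nh})\bigr|\le Ch^2\log(n+1),\qquad 1\le n\le N .
$$
\end{enumerate}
\end{cor}

\begin{proof}
\textit{1.} In each coordinate,
$$
D=h+(1-h/2)\epsilon\omega\ge\tfrac12\omega_*\max(\epsilon,h),\qquad m=h(1-\epsilon\omega/2)/D\le1 .
$$
Thus $\max(\epsilon,h)/D$ is bounded, and it, $\log m$ and $m$ are Lipschitz functions of $\omega\in[\omega_*,1]$, uniformly in $\epsilon$ and $h$. So (A1) holds after enlarging $L$.

Call $k$ exceptional if $k=0$ or if $(kh,(k+1)h]$ contains a jump. For the other $k$ we have $\mu_k\le Ch$ and, for $L$ large, $\nu_k=0$. At the boundedly many exceptional indices, $\mu_k$ and $\nu_k$ are bounded. Hence $\Lambda_n\le C$ and $R_n\le C/h$ for all $n$, which gives the second estimate. For small $h$, the exceptional indices and $N$ are at mutual distance at least $c/h$, with $c>0$ fixed. So $M_k\le C$ when $k\ge1$ is exceptional or equal to $N$, and $R_N\le C$. For $h$ bounded below this follows from $R_N\le C/h$.

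\textit{2.} Here $m_n=s_n/(3+s_n)$ is increasing and $u_n=(s_n+3h/2)/(3+s_n)$. Since $h/m_j\ge3/(j+\frac12)$,
$$
\frac{m_n}{m_k}\le\frac{s_n}{s_k}\le\frac53\cdot\frac{n+3/2}{k+3/2}\le\frac53e^{\tau_{k,n}/3}.
$$
Also $\mu_k\le Ch$ for all $k\ge0$, and $\nu_k\le1/k$. So (A1) holds and $R_n\le C\log(n+1)$.
\end{proof}

The choices $\epsilon_i=1$, $\epsilon_i=h^\alpha$ and $\epsilon_i\asymp h$ give the scalings of \cite{Lu}, \cite{Wang} and \cite{LTE}. At the largest noise level $\sigma=h^{-1/2}$, the error is $\mathcal O(h+\kappa\sqrt h)$ in all of them.

\begin{remark}\label{sharp}
None of the three terms in (\ref{mainsde}) can be removed. Take $d=1$, $x_0=x_1=0$, constant schedules, and $\xi_\gamma$ independent of $x$ with variance one.

First let $\bar H=0$, $u_n=1$ and $g(x)=x^3$, with any $\zeta\in[0,1]$. Then $R_n=1$, and $X_T$ is a centered Gaussian. Also $\chi_N=h\sigma\sum_{l=1}^{N-1}P_l\,\xi_{\gamma(N-l)}$, where
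$$
P_l=D\sum_{j=0}^{l-1}\zeta^j\ge1-\zeta^l+\tfrac{hl}2\zeta^l\ge\min(1,hl/2).
$$
The error is therefore at least $c\kappa\sigma^3h^2$, with $c>0$ depending only on $T$. So the order two is optimal for every $\zeta$.

Next let $\zeta=0$ and $\eta=h$. If $\bar H=0$, then $\E\chi_N^2=h\sigma^2(T-h)$, while
$$
\E X_T^2=h\sigma^2\int_0^{T-h/2}(1-e^{-2s/h})^2ds=h\sigma^2\bigl(T-\tfrac54h+o(h)\bigr).
$$
Finally, if $\bar H=1$ and $\sigma=0$, then $X_h-\chi_1=h/(2e)$, which is of order $h^2R_1$. This is the initial layer mentioned in the introduction.
\end{remark}

\section{ODE Approximation}\label{secode}
We begin with the noiseless case. Let $\bar\chi_n$ denote the iterates (\ref{sgd}) with $\sigma=0$.

\begin{theorem}\label{det}
Under (A1) and (A3), $|\bar\chi_n-\bar X_{nh}|\le Ch^2R_n$ for $1\le n\le N$.
\end{theorem}

When the mass is of order $h$, the velocity error can be of order one just after the start or a jump, so adding up the sizes of the local errors is not enough. The point is that in the position these errors telescope. Figure \ref{figode} shows how the argument is arranged.

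\begin{figure}[H]
\centering
\begin{tikzpicture}
\node[box] (a) at (0,0) {Lemma \ref{sums}};
\node[box] (b) at (3,0) {Lemma \ref{volterra}};
\node[box] (c) at (6,0) {Lemma \ref{reg}};
\node[box] (d) at (9,0) {Lemma \ref{cons}};
\node[box] (e) at (6,-1.3) {Theorem \ref{det}};
\draw[arr] (a)--(b); \draw[arr] (b)--(c); \draw[arr] (c)--(d);
\draw[arr] (d)--(e); \draw[arr] (b)--(e);
\end{tikzpicture}
\caption{Dependencies in the noiseless case}\label{figode}
\end{figure}

Since $m_n$, $\zeta_n$ and $D_n$ are diagonal, we often work in one coordinate and suppress its index $i$. With $\lambda_n=m_n^{-1}-1$, the definitions give
\begin{equation}\label{basic}
\frac h3\le m_n\le1,\qquad \frac{m_nD_n}h=\frac{1+\zeta_n}2,\qquad \zeta_n=\frac{2-h\lambda_n}{2+h\lambda_n}\le e^{-h\lambda_n}.
\end{equation}
In particular, $h|\zeta_{k+1}-\zeta_k|\le h^2|\lambda_{k+1}-\lambda_k|\le9|m_{k+1}-m_k|$. Define
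\begin{align*}
E(t,s)&=\exp\Bigl(-\int_s^t\lambda_r\,dr\Bigr),& Q(t,s)&=\int_s^tE(r,s)\,dr,\\
\hat E(n,k)&=\prod_{j=k+1}^n\zeta_j,& \hat Q(n,k)&=h\sum_{j=k}^{n-1}\hat E(j,k),\\
\psi_n&=\frac1{m_n}\sum_{j=0}^{n-1}e^{-\tau_{j,n}}\mu_j,& \Psi_n&=\frac1{m_n}\sum_{j=0}^{n-1}e^{-\tau_{j,n}/3}\mu_j .
\end{align*}

\begin{lemma}\label{sums}
The following hold in each coordinate.
\begin{enumerate}
\item For fixed $c>0$,
$$
\sum_{k=1}^n\frac h{m_k}e^{-c\tau_{k,n}}\le C,\qquad
\sum_{n=k+1}^N\frac h{m_n}e^{-c\tau_{k,n}}\le C,\qquad
\sum_{k=j+1}^n\frac h{m_k}e^{c\tau_{k,n}}\le Ce^{c\tau_{j,n}} .
$$
\item For $s\in I_k$ and $t\in I_n$ with $s\le t$,
$$
E(t,s)+\hat E(n,k)\le Ce^{-\tau_{k,n}},\qquad Q(t,s)+\hat Q(n,k)\le Cm_k .
$$
\item We have $\psi_n\le\Psi_n\le CM_n$ and $h\sum_{n=1}^N\Psi_n\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{1.} These are Riemann sums of exponentials with steps $h/m_k\le3$.

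\textit{2.} The first bound follows from (\ref{basic}) and $h\lambda_j=h/m_j-h$. By it and (A1), both $Q$ and $\hat Q$ are at most
$$
C\sum_{j=k}^nhe^{-\tau_{k,j}}\le Cm_k\sum_{j=k}^n\frac h{m_j}e^{-2\tau_{k,j}/3}\le Cm_k .
$$

\textit{3.} The weights $e^{-\tau_{j,n}/3}$ increase with $j$. Abel summation and the definition of $M_n$ therefore give $m_n\Psi_n\le M_nh\sum_{j<n}e^{-\tau_{j,n}/3}$. By (A1), $\tau_{j,n}\ge(n-j)h/(Lm_n)$, so the right side is at most $3Lm_nM_n$. For the last claim, exchange the sums and use part 1 and $\sum_j\mu_j\le C$.
\end{proof}

Next we eliminate the velocity. From now on, when $\bar H$, $S$ or $g$ is applied to a vector in $\R^{2d}$, the functions $\bar H$ and $S$ act on its second block and $g$ on its first.

\begin{lemma}\label{volterra}
With $\rho=\sigma\sqrt h$, the process $Z_t=(X_t,X_t^+)$ and the iterates satisfy
\begin{align}
Z_t&=\phi(t)+\int_0^tK(t,s)\bigl[\bar H(Z_s)\,ds+\rho S(Z_s)\,dW_s\bigr],\label{V}\\
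(\chi_n,\chi_n^+)&=\hat\phi_n+h\sum_{k=1}^{n-1}\hat K_{nk}H_{\gamma(k)}(\chi_k^+).\label{Vd}
\end{align}
Here $K(t,s)=0$ for $s<s_0$, we set $Z_t=\phi(t)=(x_0,x_0)$ for $t<s_0$, and otherwise
\begin{align*}
\mathbf Q(t,s)&=\begin{pmatrix}Q(t,s)\\Q(t,s)+h\theta\zeta_tE(t,s)\end{pmatrix},&
\hat{\mathbf Q}(n,k)&=\begin{pmatrix}\hat Q(n,k)\\\hat Q(n,k)+h\theta\hat E(n,k)\end{pmatrix},\\
K(t,s)&=\mathbf Q(t,s)m_s^{-1}u_s,& \hat K_{nk}&=\hat{\mathbf Q}(n,k)h^{-1}D_ku_k,\\
\phi(t)&=(X_{s_0},X_{s_0})+\mathbf Q(t,s_0)w_0,& \hat\phi_n&=(x_0,x_0)+\hat{\mathbf Q}(n,0)w_0 .
\end{align*}
All of $K,\hat K,\phi,\hat\phi$ are bounded by $C$.
\end{lemma}

\begin{proof}
Solve the equations for $V_t$ and $w_n$ by variation of constants. Then integrate (using the stochastic Fubini theorem) or sum. The bounds follow from Lemma \ref{sums}, (\ref{basic}) and $|u_k|\le L$.
\end{proof}

\begin{lemma}\label{reg}
Write $v=\bar V$ and $f_t=\bar H(\bar X_t^+)$. In the interior of $I_n$, each coordinate satisfies
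$$
|\dot v|\le C\psi_n,\qquad m_n|\ddot v|\le C(1+\psi_n).
$$
Moreover, $r_n:=u_n\bigl(\int_{I_n}f_t\,dt-hf_{nh}\bigr)$ satisfies $\sum_{n=1}^N|r_n|\le Ch^2$.
\end{lemma}

\begin{proof}
By (\ref{V}) with $\rho=0$ and Gronwall's inequality, $\bar X$, $\bar X^+$ and $f$ are bounded. By variation of constants and Lemma \ref{sums}, so is $v$. Hence
$$
B:=m\dot v=-(I-m)v+uf
$$
is bounded, and so is $h\dot v$. Inside a cell, $\bar X^+$ has derivative $v+h\theta\zeta\dot v$, so $|\dot f|\le C$ there.

Inside a cell we have $\dot B=-\lambda B+u\dot f$. At $s_j$, the function $f$ jumps by at most $Ch|\zeta_{j+1}-\zeta_j|\le C\mu_j$, so $B$ jumps by at most $C\mu_j$. Also $|B_{s_0}|\le C\mu_0$, since $|\bar X^+_{s_0}-x_1|\le Ch$. The integral of $|u\dot f|$ over $I_{j+1}$ is at most $Ch\le C\mu_j$. Variation of constants now gives, in each coordinate,
$$
|B_t|\le C\sum_{j<n}e^{-\tau_{j,n}}\mu_j,\qquad t\in I_n .
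$$
This is the first bound. The second follows from $m\ddot v=-(I-m)\dot v+u\dot f$.

The second derivative of $\bar X^+$ is $\dot v+h\theta\zeta\ddot v$. Thus $|\ddot f|\le C(1+\sum_i\psi^i_n)$ on $I_n$. The midpoint rule gives $|r_n|\le Ch^3(1+\sum_i\psi_n^i)$, and we sum using part 3 of Lemma \ref{sums}.
\end{proof}

Let $\tilde\chi_n,\tilde\chi_n^+,\tilde w_n$ be defined by (\ref{sgd}), with the same initial data and with $f_{nh}$ in place of $H_{\gamma(n)}(\chi_n^+)$.

\begin{lemma}\label{cons}
Let $a_n=\bar X_{s_n}-\frac12(\tilde\chi_n+\tilde\chi_{n+1})$ and $b_n=v_{s_n}-\tilde w_n$. In each coordinate,
$$
m_n|b_n|\le Ch^2(1+\Psi_n),\qquad |a_n|\le Ch^2\Bigl(1+\Psi_n+\sum_{k=1}^{n-1}\nu_kM_k\Bigr).
$$
\end{lemma}

\begin{proof}
The choice of initial data gives $a_0=b_0=0$. Integrate the ODE over $I_n$ and compare with (\ref{central}). This yields
\begin{align}
m_n(b_n-b_{n-1})+(1-m_n)(a_n-a_{n-1})&=r_n,\label{e1}\\
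a_n-a_{n-1}&=\tfrac h2(b_n+b_{n-1})+q_n,\label{e2}
\end{align}
where $q_n=\int_{I_n}v_t\,dt-\frac h2(v_{s_n}+v_{s_{n-1}})$. By the trapezoidal rule and Lemma \ref{reg},
\begin{equation}\label{qbound}
m_n|q_n|\le Ch^3(1+\psi_n).
\end{equation}
Inserting (\ref{e2}) into (\ref{e1}) gives $b_n-\zeta_nb_{n-1}=h^{-1}D_n(r_n-(1-m_n)q_n)$. Hence
$$
m_n|b_n|\le C\sum_{k=1}^n\frac{m_n}{m_k}e^{-\tau_{k,n}}\Bigl(|r_k|+\frac{h^3}{m_k}+\frac{h^3\psi_k}{m_k}\Bigr).
$$
By (A1), the factor before the bracket is at most $Le^{-2\tau_{k,n}/3}$. So the first two terms contribute at most $Ch^2$, by Lemmas \ref{reg} and \ref{sums}. For the third, use $m_n/m_k^2\le L^2m_n^{-1}e^{2\tau_{k,n}/3}$ and part 1 of Lemma \ref{sums}:
$$
h^2\sum_{j<n}\mu_je^{-\tau_{j,n}}\sum_{k=j+1}^n\frac h{m_k}\,\frac{m_n}{m_k^2}
\le\frac{Ch^2}{m_n}\sum_{j<n}\mu_je^{-\tau_{j,n}/3}=Ch^2\Psi_n .
$$
This proves the bound on $b_n$.

Now sum (\ref{e1}) by parts:
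$$
a_n=\sum_{k=1}^nr_k-m_nb_n+\sum_{k=1}^{n-1}(m_{k+1}-m_k)b_k+\sum_{k=1}^nm_k(a_k-a_{k-1}).
$$
The first two terms have been estimated. Since $|m_{k+1}-m_k|\le(Lh+\nu_k)m_k$, the third is at most
$$
Ch^2\sum_{k=1}^{n-1}(h+\nu_k)(1+\Psi_k)\le Ch^2\Bigl(1+\sum_{k=1}^{n-1}\nu_kM_k\Bigr).
$$
For the fourth, (A1) and (\ref{basic}) give $m_k\le eLm_{k-1}$ for $k\ge2$. By (\ref{e2}) and (\ref{qbound}), it is at most $C\sum_km_k(h|b_k|+|q_k|)\le Ch^3\sum_k(1+\Psi_k)\le Ch^2$.
\end{proof}

\subsection{Proof of Theorem \ref{det}}
We have $\tilde\chi_k=\frac12(\tilde\chi_k+\tilde\chi_{k+1})-\frac h2\tilde w_k$. Taylor's formula on $I_k$ therefore gives, in each coordinate,
\begin{align*}
|\bar X_{kh}-\tilde\chi_k|&\le|a_k|+h|b_k|+Ch^2\psi_k,\\
|\bar X^+_{kh}-\tilde\chi^+_k|&\le|\bar X_{kh}-\tilde\chi_k|+h|b_{k-1}|+Ch^2\psi_k .
\end{align*}
Since $h\le3m_k$, Lemma \ref{cons} and part 3 of Lemma \ref{sums} imply
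$$
|\bar X_{nh}-\tilde\chi_n|\le Ch^2R_n,\qquad h\sum_{k=1}^{n}|\bar X^+_{kh}-\tilde\chi_k^+|\le Ch^2R_n .
$$
Let $e_j=|(\tilde\chi_j,\tilde\chi_j^+)-(\bar\chi_j,\bar\chi_j^+)|$. Both sequences have the form (\ref{Vd}), so for $j\le n$,
$$
e_j\le Ch\sum_{k=1}^{j-1}|\bar X^+_{kh}-\bar\chi_k^+|\le Ch^2R_n+Ch\sum_{k=1}^{j-1}e_k .
$$
Gronwall's inequality gives $e_n\le Ch^2R_n$, and the theorem follows. \qed

\section{SDE Approximation}\label{secsde}
The kernels in (\ref{V}) and (\ref{Vd}) agree to first order in $h$. We will see that this suffices, because the effect of the noise carries a further factor $\rho^2=h\sigma^2$. The steps are shown in Figure \ref{figsde}.

\begin{figure}[H]
\centering
\begin{tikzpicture}
\node[box] (t) at (4.5,1.3) {Lemma \ref{tame}};
\node[box] (k) at (0,0) {Lemma \ref{kernel}};
\node[box] (c) at (3,0) {Lemma \ref{compare}};
\node[box] (l) at (6,0) {Lemma \ref{lindeberg}};
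\node[box] (d) at (9,0) {Theorem \ref{det}};
\node[box] (m) at (4.5,-1.5) {Theorem \ref{main}};
\draw[arr] (t)--(c); \draw[arr] (t)--(l);
\draw[arr] (k)--(m); \draw[arr] (c)--(m); \draw[arr] (l)--(m); \draw[arr] (d)--(m);
\end{tikzpicture}
\caption{Dependencies in the case with noise}\label{figsde}
\end{figure}

Extend the discrete data to continuous time as follows. Put $\hat\phi(t)=\hat\phi_n$ for $t\in I_n$, and $\hat\phi(t)=(x_0,x_0)$ for $t<s_0$. Put $\hat K(t,s)=\hat K_{nk}$ if $t\in I_n$ and $s\in I_k$ with $k<n$, and $\hat K(t,s)=0$ otherwise.

\begin{lemma}\label{kernel}
For $t\in I_n$,
$$
|\phi(t)-\hat\phi(t)|+\int_0^t|K(t,s)-\hat K(t,s)|\,ds\le Ch\Lambda_n .
$$
\end{lemma}

\begin{proof}
By Lemma \ref{sums}, the terms containing $\theta$ contribute at most $Ch$. So does the range $s\in I_n$. It remains to compare the terms containing $Q$ and $\hat Q$, and we may work in one coordinate.

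Let $B(s)=-\partial_sQ(t,s)=1-\lambda_sQ(t,s)$. Then $B(t)=1$, and $\partial_sB=\lambda B$ inside cells. The jump of $B$ at $s_j$ has size
$$
\frac{|m_{j+1}-m_j|}{m_jm_{j+1}}\,Q(t,s_j)\le C(h+\nu_j).
$$
Solving backwards from $t$, we find $|B|\le C\Omega_k$ on $I_k$ for $k<n$, where
\begin{equation}\label{Omega}
\Omega_k=e^{-\tau_{k,n}}+\sum_{j=k}^{n-1}e^{-\tau_{k,j}}(h+\nu_j),\qquad \sum_{k=1}^{n-1}\frac h{m_k}\Omega_k\le C\Lambda_n .
\end{equation}
Thus $Q(t,\cdot)$ oscillates by at most $Ch\Omega_k$ on $I_k$. Integrating $-\partial_sQ=1-\lambda_kQ$ over $I_k$ by the trapezoidal rule gives
$$
Q(t,s_{k-1})=\zeta_kQ(t,s_k)+\tfrac h2(1+\zeta_k)+\mathcal O(h^2\Omega_k/m_k).
$$
On the other hand, $\hat Q(n,k-1)=h+\zeta_k\hat Q(n,k)$. Therefore the numbers $c_k=Q(t,s_k)-\hat Q(n,k)+h/2$ satisfy
$$
|c_{n-1}|\le h,\qquad c_{k-1}=\zeta_kc_k+\mathcal O(h^2\Omega_k/m_k).
$$
For $1\le k<n$ it follows that
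$$
|c_k|+|c_{k-1}|\le Che^{-\tau_{k,n}}+C\sum_{j=k}^{n-1}e^{-\tau_{k,j}}\frac{h^2\Omega_j}{m_j}.
$$
By (\ref{Omega}) and Lemma \ref{sums},
$$
|c_0|+\sum_{k=1}^{n-1}\frac h{m_k}\bigl(|c_k|+|c_{k-1}|\bigr)\le Ch\Lambda_n .
$$
The first block of $\phi(t)-\hat\phi(t)$ is $c_0w_0$, which settles the free terms. For the kernels, (\ref{basic}) gives
$$
m_kh^{-1}D_k\hat Q(n,k)=\tfrac12\bigl(\hat Q(n,k)+\hat Q(n,k-1)-h\bigr).
$$
Hence, for $s\in I_k$,
$$
\bigl|m_k^{-1}Q(t,s)-h^{-1}D_k\hat Q(n,k)\bigr|\le\frac C{m_k}\bigl(h\Omega_k+|c_k|+|c_{k-1}|\bigr).
$$
Integrating over $I_k$ and summing over $k$ completes the proof.
\end{proof}

The next two comparisons rest on derivative bounds for the recursion
\begin{equation}\label{grid}
Z_j=\phi_j+\sum_{k<j}K_{jk}F_k,\qquad F_k=\varepsilon\bar H(Z_k)+\rho S(Z_k)\Delta_k,\qquad 0\le j\le J .
\end{equation}
Here $J\varepsilon\le T$, $|\rho|\le1$, and the $\Delta_k\sim\mathcal N(0,\varepsilon I_{d'})$ are independent. The $K_{jk}$ are deterministic and bounded by $C$. The sequence $(\phi_j)$ is independent of $(\Delta_k)$, and $\max_j\|\phi_j\|_p\le C$ for each $p$.

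Each $Z_j$ is a $C^5$ function of $(\rho,\phi,\Delta)$, with derivatives of polynomial growth. An \textit{admissible derivative} is $\partial_\rho$, or a derivative in one coordinate $\Delta_k^l$, or a derivative in $\phi$ along a deterministic direction $(e_j)$ with $\max_j|e_j|\le C$. Call a function of $(\rho,\phi,\Delta)$ \textit{tame of order $\ell$} if, after applying any $0,1,\dots,\ell$ admissible derivatives, it is bounded in every $L_p$, uniformly in $\varepsilon,J,\rho$ and in all indices and directions. By H\"older's inequality, products of such functions are tame of the same order.

\begin{lemma}\label{tame}
$Z_j$ is tame of order $5$. If $G\in G^\ell$ with $\ell\le5$, then $G(Z_j)$ is tame of order $\ell$.
\end{lemma}

\begin{proof}
By (\ref{bdg}) and linear growth, $\|Z_j\|_p^2\le C+C\varepsilon\sum_{k<j}\|Z_k\|_p^2$. So $\|Z_j\|_p\le C$. Let $\partial$ be a composition of $\ell\ge1$ admissible derivatives, and assume the bounds for lower orders and all $p$. By Leibniz's rule,
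$$
\partial Z_j=\partial\phi_j+\sum_{k<j}K_{jk}\Bigl[\varepsilon\,\partial\bigl(\bar H(Z_k)\bigr)+\partial\bigl(\rho S(Z_k)\bigr)\Delta_k\Bigr]+\mathcal R_j .
$$
The remainder $\mathcal R_j$ has at most $\ell$ terms, in which a derivative falls on the explicit factor $\Delta_k$. It is bounded in every $L_p$ by induction.

By the chain rule, $\partial(\bar H(Z_k))$ and $\partial(\rho S(Z_k))$ equal $\nabla\bar H(Z_k)\partial Z_k$ and $\rho\nabla S(Z_k)\partial Z_k$, up to terms that are bounded in every $L_p$ by induction. They do not depend on $\Delta_k,\Delta_{k+1},\dots$, so (\ref{bdg}) applies. Since $\nabla\bar H$ and $\nabla S$ are bounded,
$$
\|\partial Z_j\|_p^2\le C+C\varepsilon\sum_{k<j}\|\partial Z_k\|_p^2 .
$$
Gronwall's inequality completes the induction. The last claim follows from the chain rule.
\end{proof}

Call deterministic data $(\phi,K)$ for (\ref{V}) \textit{regular} if they are bounded by $C$, if $\phi$ is Lipschitz on each half-cell $[jh/2,(j+1)h/2)$, and if $K$ is Lipschitz on the part $s\le t$ of each product of two half-cells. These Lipschitz constants may depend on $h$. For regular data, Picard iteration and (\ref{bdg}) give a unique solution with bounded moments. Both pairs in Lemma \ref{kernel} are regular.

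\begin{lemma}\label{compare}
Let $Z$ and $\hat Z$ solve (\ref{V}) for any two regular pairs $(\phi,K)$ and $(\hat\phi,\hat K)$. For $|\rho|\le1$, put $\mathcal E(\rho)=\E g(Z_{nh})$ and $\hat{\mathcal E}(\rho)=\E g(\hat Z_{nh})$.
\begin{enumerate}
\item There is a number $c$ with $|c|\le C$ such that $|\mathcal E(\rho)-\mathcal E(0)-c\rho^2|\le C\rho^4$ for all $|\rho|\le1$.
\item If $|\phi(t)-\hat\phi(t)|+\int_0^t|K-\hat K|(t,s)\,ds\le\delta$ for all $t\le nh$, then
$$
\bigl|\mathcal E(\rho)-\mathcal E(0)-\hat{\mathcal E}(\rho)+\hat{\mathcal E}(0)\bigr|\le C\delta\rho^2 .
$$
\end{enumerate}
\end{lemma}

\begin{proof}
We first reduce to (\ref{grid}). Let $\varepsilon$ divide $h/2$, let $t_j=j\varepsilon$ and $J\varepsilon=nh$, and take
$$
\phi_j=\phi(t_j),\qquad K_{jk}=\frac1\varepsilon\int_{t_k}^{t_{k+1}}K(t_j,s)\,ds,\qquad \Delta_k=W_{t_{k+1}}-W_{t_k}.
$$
Denote the solution of (\ref{grid}) by $Z^\varepsilon$. Within a half-cell, regularity and (\ref{bdg}) give $\|Z_t-Z_{t'}\|_p\le C_h|t-t'|^{1/2}$. Consequently
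$$
\|Z_{t_j}-Z_j^\varepsilon\|_p^2\le C_h\varepsilon+C\varepsilon\sum_{k<j}\|Z_{t_k}-Z_k^\varepsilon\|_p^2 ,
$$
so $\E g(Z_J^\varepsilon)\to\mathcal E(\rho)$ as $\varepsilon\to0$ with $h$ fixed. It is thus enough to prove both claims for (\ref{grid}), with constants independent of $\varepsilon$. In part 1 we then pass to a subsequence along which $c$ converges. From now on $\mathcal E(\rho)=\E g(Z_J)$ refers to (\ref{grid}).

\textit{1.} The symmetry $\Delta\mapsto-\Delta$ shows that $\mathcal E$ is even. Its derivatives up to order four are bounded by Lemma \ref{tame}. Apply Taylor's formula with $c=\mathcal E''(0)/2$.

\textit{2.} Write $\phi'=\hat\phi-\phi$ and $K'=\hat K-K$, so that
\begin{equation}\label{delta}
|\phi'_j|+\varepsilon\sum_{k<j}|K'_{jk}|\le\delta .
\end{equation}
For $\alpha\in[0,1]$, let $Z$ now solve (\ref{grid}) with data $(\phi+\alpha\phi',K+\alpha K')$. By the chain rule,
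\begin{equation}\label{dalpha}
\partial_\alpha\bigl[g(Z_J)\bigr]=\sum_{j=0}^J\nabla_{\phi_j}\bigl[g(Z_J)\bigr]\cdot\Bigl(\phi'_j+\sum_{k<j}K'_{jk}F_k\Bigr).
\end{equation}
For $j=J$ the gradient is $\nabla g(Z_J)$, which is tame of order $4$. For $j<J$, the variable $\phi_j$ affects $Z_J$ only through $F_j$. Adding a vector $e$ to $F_j$ has the same effect as adding $(K+\alpha K')_{ij}e$ to $\phi_i$ for every $i>j$. The gradient $\Pi_j$ of $g(Z_J)$ with respect to $e$ therefore consists of admissible derivatives, and is tame of order $4$. With the convention $\Delta_j^0=\varepsilon$, we obtain
$$
\nabla_{\phi_j}\bigl[g(Z_J)\bigr]=\sum_{l=0}^{d'}A_j^l\Delta_j^l,\qquad
A_j^0=\nabla\bar H(Z_j)^T\Pi_j,\quad A_j^l=\rho\nabla S_l(Z_j)^T\Pi_j\ \ (l\ge1),
$$
where $S_l$ is the $l$-th column of $S$. These coefficients are tame of order $4$. Likewise, $F_k$ is a combination of $\Delta_k^0,\dots,\Delta_k^{d'}$ with coefficients tame of order $4$.

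Let $\partial_k^l=\partial/\partial\Delta_k^l$ for $l\ge1$, and let $\partial_k^0$ be the identity. For any product $\Xi$ of these coefficients and $k\ne j$, (\ref{ibp}) gives
$$
\E[\Xi\Delta_j^l]=\varepsilon\,\E[\partial_j^l\Xi],\qquad
\E[\Xi\Delta_j^l\Delta_k^{l'}]=\varepsilon^2\,\E[\partial_j^l\partial_k^{l'}\Xi].
$$
Take expectations in (\ref{dalpha}). We find that $\partial_\alpha\E g(Z_J)$ is a linear combination of expectations of functions tame of order $2$. The coefficients of this combination do not depend on $\rho$. By (\ref{delta}), their absolute values sum to at most $C(\delta+J\varepsilon\delta)\le C\delta$. Hence $|\partial_\rho^2\partial_\alpha\E g(Z_J)|\le C\delta$.

Integration in $\alpha$ gives $|(\hat{\mathcal E}-\mathcal E)''|\le C\delta$. Since $\hat{\mathcal E}-\mathcal E$ is even, the claim follows.
\end{proof}

Let $\hat\chi$ be the iteration (\ref{sgd}) with $\xi_{\gamma(k)}(\cdot)$ replaced by $h^{-1/2}S(\cdot)\Delta_k$, where $\Delta_k=W_{s_k}-W_{s_{k-1}}$ and $W$ is independent of $(\gamma(k))$. By (\ref{Vd}), the process equal to $(\hat\chi_n,\hat\chi_n^+)$ on $I_n$ solves (\ref{V}) with the data $(\hat\phi,\hat K)$ of Lemma \ref{kernel} and $\rho=\sigma\sqrt h$.

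\begin{lemma}\label{lindeberg}
For $n\le N$, $|\E g(\chi_n)-\E g(\hat\chi_n)|\le C(\kappa\sigma^3h^2+\sigma^4h^3)$.
\end{lemma}

\begin{proof}
By (\ref{Vd}), (\ref{bdg}), (A2) and $h\sigma^2\le1$, we have $\|\chi_j^+\|_p^2\le C+Ch\sum_{k<j}\|\chi_k^+\|_p^2$. So $\|\chi_j^+\|_p\le C$, and all partial sums in (\ref{Vd}) are bounded in $L_p$ as well.

For $1\le k<n$ and $e\in\R^d$, run the iteration with the original noise before step $k$, with $h\bar H(\chi_k^+)+e$ in place of $hH_{\gamma(k)}(\chi_k^+)$ at step $k$, and with the Gaussian noise afterwards. Let $\Theta_k(e)$ be the value of $g$ at the $n$-th iterate. Put
$$
e_k=h\sigma\xi_{\gamma(k)}(\chi_k^+),\qquad \hat e_k=\sigma\sqrt h\,S(\chi_k^+)\Delta_k .
$$
Both have $L_p$ norm at most $Ch\sigma$, and telescoping gives
$$
g(\chi_n)-g(\hat\chi_n)=\sum_{k=1}^{n-1}\bigl[\Theta_k(e_k)-\Theta_k(\hat e_k)\bigr].
$$
Let $e=\alpha e_k$ or $e=\alpha\hat e_k$ with $\alpha\in[0,1]$. The states after step $k$ then satisfy (\ref{grid}) with $\varepsilon=h$. The free term has bounded moments and is independent of the later increments. Derivatives in $e$ are admissible, so Lemma \ref{tame} gives $\|(\nabla^\ell\Theta_k)(e)\|_p\le C$ for $\ell\le4$.

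Expand $\Theta_k$ at $0$ to third order, with integral remainder. The remainders have expectation $\mathcal O(h^4\sigma^4)$. The Taylor coefficients are determined by $(\gamma(j))_{j<k}$ and $(\Delta_j)_{j>k}$. Given these variables, $e_k$ and $\hat e_k$ both have mean zero and covariance $h^2\sigma^2\Sigma(\chi_k^+)$. Their third moments differ by at most $\kappa h^3\sigma^3(1+|\chi_k^+|)^3$. Each of the fewer than $T/h$ summands therefore has expectation $\mathcal O(\kappa h^3\sigma^3+h^4\sigma^4)$.
\end{proof}

\subsection{Proof of Theorem \ref{main}, SDE Case}
Apply part 2 of Lemma \ref{compare} to the two pairs of Lemma \ref{kernel}, with $\delta=Ch\Lambda_n$ and $\rho=\sigma\sqrt h$. This gives
$$
\bigl|\E g(\hat\chi_n)-\E g(X_{nh})\bigr|\le|g(\bar\chi_n)-g(\bar X_{nh})|+Ch^2\sigma^2\Lambda_n .
$$
Both $\bar\chi_n$ and $\bar X_{nh}$ are bounded, so by Theorem \ref{det} the first term on the right is at most $Ch^2R_n$. Now add Lemma \ref{lindeberg} and use $\sigma^4h^3\le\sigma^2h^2$. \qed

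\subsection{Proof of Theorem \ref{main}, ODE Case}
Fix $h$, and let $(X^\rho,V^\rho)$ solve (\ref{sde}) with $\rho$ in place of $\sigma\sqrt h$. The function $y$ is constant along solutions of the ODE. It is continuous and piecewise $C^1$ in time, and its spatial derivatives up to order two grow polynomially. It\^o's formula, applied cell by cell, gives
$$
\mathcal E(\rho)-\mathcal E(0)=\frac{\rho^2}2\int_{s_0}^{nh}\E\tr\bigl[\nabla_v^2y_t(X_t^\rho,V_t^\rho)\,m_t^{-1}u_t\Sigma(X_t^{\rho,+})u_t^Tm_t^{-1}\bigr]dt .
$$
As $\rho\to0$, $(X^\rho_t,V^\rho_t)$ converges to $(\bar X_t,\bar V_t)$ in every $L_p$, uniformly in $t$. So the number $c$ in part 1 of Lemma \ref{compare} equals $\int_{s_0}^{nh}\Phi_t\,dt$. That lemma now gives $|c|\le C$ and
$$
|\E g(X_{nh})-g(\bar X_{nh})-ch\sigma^2|\le Ch^2\sigma^4 .
$$
Together with (\ref{mainsde}) and $\kappa\sigma^3\le C(\sigma^2+\sigma^4)$, this proves (\ref{mainode}). \qed

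\section{Error Terms of the First Order Approximations}\label{secfirst}
When the momentum stays away from $1$, one can drop the velocity from the model at the price of an error of order $h$. Expansions of this kind are the subject of \cite{Lu}. The argument there applies a momentum-free theorem to the pair $(\chi_{n+1},\chi_n)$. The vector field of that pair contains the ratio $\zeta_n/\eta_n$, which is of order $1/h$, so the resulting constants are not controlled as $h\to0$. We therefore derive the expansions from the lemmas above.

\begin{theorem}\label{first}
Assume (A2) and (A3), and let $\theta=0$ and $\sigma=1$. Let $\eta_n=hU_{nh}$ and $\zeta_n=\beta_{nh}$, where $U,\beta\in C^2([0,T])$ and $\beta$ is diagonal with entries in $[0,1)$. Fix $x_0$ and $w_0$, and let $x_1=x_0+hw_0$. With $A_t=(I-\beta_t)^{-1}U_t$, let
$$
\dot z_t=A_t\bar H(z_t),\qquad dY_t=A_t\bigl[\bar H(Y_t)\,dt+\sqrt h\,S(Y_t)\,dW_t\bigr],\qquad z_0=Y_0=x_0 .
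$$
Let $y_t(x)$ be the value of $g(z_T)$ when $z$ is started from $x$ at time $t$. Then
\begin{align*}
\E g(\chi_N)-\E g(Y_T)&=hc_0+\mathcal O(h^2),\\
\E g(\chi_N)-g(z_T)&=h(c_0+c_1)+\mathcal O(h^2),
\end{align*}
with constants that also depend on $U$ and $\beta$, where
\begin{align*}
c_0&=\nabla y_0(x_0)^T(I-\beta_0)^{-1}(w_0-\dot z_0)-\frac12\int_0^T\nabla y_t(z_t)^T(I-\beta_t)^{-1}(I+\beta_t)\ddot z_t\,dt,\\
c_1&=\frac12\int_0^T\tr\bigl[\nabla^2y_t(z_t)A_t\Sigma(z_t)A_t^T\bigr]dt .
\end{align*}
\end{theorem}

\begin{proof}
Assumption (A1) holds by the proof of Corollary \ref{corsched}. Let $\bar\beta\in(0,1)$ bound the entries of $\beta$. The process $(Y,Y)$ solves (\ref{V}) with free term $(x_0,x_0)$ and a kernel whose blocks both equal $A_s$. Since $|\hat E(j,k)-\beta_{kh}^{j-k}|\le Ch(j-k)^2\bar\beta^{j-k}$, both blocks of $\hat K_{nk}$ equal
$$
\sum_{j=k}^{n-1}\hat E(j,k)U_{kh}=A_{kh}+\mathcal O(h+\bar\beta^{n-k}).
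$$
Also $\hat\phi=(x_0,x_0)+\mathcal O(h)$. Lemma \ref{compare} with $\delta=Ch$ and Lemma \ref{lindeberg} give
$$
\E g(\chi_N)-\E g(Y_T)=g(\bar\chi_N)-g(z_T)+\mathcal O(h^2).
$$
Part 1 of Lemma \ref{compare} and It\^o's formula, used as in the previous subsection, give $\E g(Y_T)=g(z_T)+hc_1+\mathcal O(h^2)$.

It remains to expand $\bar\chi_N$. Let $\pi$ solve
$$
\dot\pi_t=A_t\nabla\bar H(z_t)\pi_t-\tfrac12(I-\beta_t)^{-1}(I+\beta_t)\ddot z_t,\qquad \pi_0=(I-\beta_0)^{-1}(w_0-\dot z_0),
$$
and put $\check\chi_n=z_{nh}+h\pi_{nh}-h\beta_0^n\pi_0$. Then $\check\chi_0=x_0$ and $\check\chi_1=x_1+\mathcal O(h^2)$. We insert $\check\chi$ into the noiseless recursion. Since $z\in C^3$ and $\pi\in C^2$, the part $z+h\pi$ leaves the residual
$$
h(I-\beta)(\dot z+h\dot\pi)+\tfrac{h^2}2(I+\beta)\ddot z-hU\bar H(z)-h^2U\nabla\bar H(z)\pi+\mathcal O(h^3)=\mathcal O(h^3).
$$
The geometric part adds $\mathcal O(h^2n\bar\beta^n)$, because $|\beta_{nh}-\beta_0|\le Cnh$ and $\bar H$ is Lipschitz. The norms of the residuals thus sum to $\mathcal O(h^2)$. Since $\sum_{j\ge k}|\hat E(j,k)|\le(1-\bar\beta)^{-1}$, variation of constants gives
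$$
|\check\chi_n-\bar\chi_n|\le Ch^2+Ch\sum_{k<n}|\check\chi_k-\bar\chi_k| .
$$
Hence $\bar\chi_N=z_T+h\pi_T+\mathcal O(h^2)$. Finally, $p_t=\nabla y_t(z_t)$ solves the adjoint equation $\dot p_t=-(A_t\nabla\bar H(z_t))^Tp_t$. Integrating $\frac d{dt}(p_t^T\pi_t)$ over $[0,T]$ gives $\nabla g(z_T)^T\pi_T=c_0$.
\end{proof}

\section{Conclusion}
Equation (\ref{sde}) describes momentum-based SGD to second order for fixed momentum, for momentum tending to $1$, and for every scaling in between, including schedules with warm-up or step decay. The leading error of the corresponding ODE is the explicit noise term in (\ref{mainode}). The results concern a finite time horizon and use five derivatives of the coefficients. We have not determined whether they extend uniformly in time under a convexity assumption, or whether the logarithm for Nesterov's schedule can be removed.

\end{document}
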